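# The Cube-Root Bound for Quasi-Self-Concordant Optimization Is Optimal Unless Sequential Computation Parallelizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds of computation are needed to minimize $\sum_{i=1}^n f((Ax-b)_i)$, where $f$ is quasi-self-concordant and $A$ is an $n\times d$ matrix with $n\ge d$. For level sets of logarithmic radius, Ene, Nguyen and Vladu use $\widetilde O(d^{1/3})$ linear system solves. We show that a smaller exponent would parallelize arbitrary sequential computation. Specifically, every Boolean program with $S$ bits of memory and $T$ steps, for $T$ a large polynomial in $S$, could be run in depth $T^{1-c}$ and work $2^{S^{1-c}}$. This applies to all algorithms of polynomial work, including randomized ones that read the whole matrix.

If no such speedup exists, we also determine the tradeoff between depth and approximation for $\ell_\infty$-regression. For every $0\le a<1/2$, the optimal depth exponent for an $O(d^a)$-approximation is $(1-2a)/3$. The main tool is a signed equality test whose error is an arbitrarily high inverse power of the number of hash functions it uses.

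## 1 Introduction

A function $f:\mathbb R\to\mathbb R$ is $C$-quasi-self-concordant (QSC) if $|f'''|\le Cf''$. The class contains the logistic and exponential losses [Bac10]. It leads to the problem

$$\min_{x\in\mathbb R^d}\ h(x):=\sum_{i=1}^n f\big((Ax-b)_i\big),\qquad A\in\mathbb R^{n\times d},\ n\ge d. \tag{1}$$

The Hessian of $h$ is stable on $\ell_\infty$ boxes, which ties (1) to the $\ell_\infty$-regression problem $\min_x\|Ax-b\|_\infty$.

For both problems, iteration counts have carried a cube root since the work of Christiano et al. on maximum flow [CKMST11]. The bound of $\widetilde O(n^{1/3})$ linear system solves was extended to regression [CMMP13, EV19] and to QSC objectives [ABS21]. Lewis weights then replaced $n$ by $d$, first for $\ell_\infty$-regression [JLS22] and then, in the work of Ene, Nguyen and Vladu [ENV25], for (1). Multiplicative weights, reweighted least squares and ball acceleration [CJJ+20] all arrive at the same exponent.

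An oracle lower bound can only partly explain this agreement. A regression algorithm holds the matrix $A$, so it may sample rows, add variables, or solve systems unrelated to the Hessian. We therefore ask:

> *Can any algorithm with polynomial work solve Problem (1) in polynomially fewer than $d^{1/3}$ rounds?*

We prove that such an algorithm would speed up every long computation with small memory.

### 1.1 Our contributions

We measure rounds by parallel depth. Linear systems can be solved in polylogarithmic depth and polynomial work [Csa76, Mul87]. Hence $r$ rounds of linear algebra on numbers of polynomial bit length have depth $r\log^{O(1)}n$, even with polynomially many solves per round.

A *Boolean program* has $S$ one-bit cells with given initial contents and a list of $T$ instructions. Each instruction overwrites one cell with the NAND of two cells. The output is the final content of the first cell.

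**Definition 1.1.** A *universal speedup* exists if there is $c>0$ such that, for every sufficiently large integer $p$, Boolean programs with $T=S^p$ can be evaluated in depth $O(T^{1-c})$ and work $O(2^{S^{1-c}})$.

With work $2^S\,\mathrm{poly}(T)$, one can tabulate all states and use pointer jumping. With work $2^{S^{1-c}}$, the general simulations we know save only a fixed power of $S$. A universal speedup would shortcut the iteration of *every* efficiently computable hash function on $S$ bits. Such iteration is the basic example of sequential work in cryptography [BBBF18]. For a random oracle, it is provably sequential even against $2^{\Omega(S)}$ queries [CP18].

Our first result concerns logistic regression. Following [ENV25], let $R=\max\{\|Ax-Ax^*\|_\infty:h(x)\le h(0)\}$, where $x^*$ is a minimizer.

**Theorem 1.1.** *Let $f(u)=\ln(1+e^u)$, which is $1$-QSC, and let $\varepsilon>0$. Suppose an algorithm with work $n^{O(1)}$ and depth $d^{1/3-\varepsilon}\log^{O(1)}n$ solves (1) to additive error $n^{-6}$ whenever $h(0)\le1$ and $R\le 11\ln n$. Then a universal speedup exists.*

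**Comparison to prior works:** On these instances, [ENV25, Theorem 1.1] uses $d^{1/3}\log^{O(1)}n$ solves. Its exponent is therefore optimal unless a universal speedup exists. Some hypothesis is needed at present, because an unconditional bound would separate P from NC.

For $\ell_\infty$-regression we cover all approximation ratios between a constant and $\sqrt d$.

**Theorem 1.2.** *Let $0\le a<1/2$ and $\varepsilon>0$. Suppose $\ell_\infty$-regression has an $O(d^a)$-approximation algorithm with work $n^{O(1)}$ and depth $d^{(1-2a)/3-\varepsilon}\log^{O(1)}n$. Then a universal speedup exists.*

**Theorem 1.3.** *For $2\le\alpha\le\sqrt d$, an $\alpha$-approximation for $\ell_\infty$-regression can be computed with $(d/\alpha^2)^{1/3}\log^{O(1)}n$ linear system solves.*

**Comparison to prior works:** At $a=0$, Theorem 1.2 matches the dependence on $d$ in [JLS22, ENV25]. At the other end, Lewis weights give an $O(\sqrt d)$-approximation in polylogarithmic depth. Theorem 1.2 shows, under our hypothesis, that any polynomial improvement of this ratio costs polynomial depth. Theorem 1.3 is a retuning of known width-reduction methods, included to show tightness between the two ends.

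**Further consequences:** The reduction also applies to linear classification. We are given vectors $v_i$ of Euclidean norm at most $1$, and some unit vector has inner product at least $\gamma$ with all of them. We must find $u$ with $\langle v_i,u\rangle>0$ for all $i$. Ball acceleration does this with $\widetilde O(\gamma^{-2/3})$ solves [CJJ+20]; see also [KOS26].

**Theorem 1.4.** *Suppose that for some $\varepsilon>0$ this problem can be solved on inputs of size $\sigma$ with work $\sigma^{O(1)}$ and depth $\gamma^{-2/3+\varepsilon}\log^{O(1)}\sigma$. Then a universal speedup exists.*

**Scope:** The absence of a universal speedup is a stronger hypothesis than $\mathrm P\ne\mathrm{NC}$, because it concerns subexponential work. Our hard instances are overdetermined. We make no claim about the case $n=O(d)$ or about the optimal dependence on $CR$.

### 1.2 Related work

Depth lower bounds for convex optimization are known in first-order oracle models [Nem94, BJLLS19]. There are also lower bounds for ball oracles [CJJ+20] and for matrix-vector products [WF26]. These arguments hide part of the input, so they do not apply to algorithms that read all of it.

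Linear programming is P-complete, even to approximate [DLR79, Ser91]. Those reductions rely on exactly satisfied inequalities, whereas approximate $\ell_\infty$-regression may relax every constraint by a large factor. Condon [Con94] proposed classifying problems by the exact exponent of their parallel time, and our theorems are statements of that kind.

The closest construction is that of Kalai, Raz and Regev [KRR16], which builds on no-signaling proofs [KRR14]. It encodes a computation as a linear program whose variables describe local views of low-degree polynomials. We use that idea. Their reduction has quasi-polynomial size and does not yield a polynomial exponent.

We also use Bennett's reversible simulation [Ben89], random projections [Ach03], and the Möbius function of the subspace lattice [Sta12]. Cancellation through the $q$-binomial theorem appears, for a different purpose, in [SS24]. To our knowledge, Lemma 3.1 and the resulting tight reductions are new.

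### 1.3 Overview of our approach

We give each step of a reversible computation a block of variables, meant to hold a fingerprint of the state. Let $\Lambda_t$ be the correlation of block $t$ with the fingerprint of the true state. We design the residuals so that $\Lambda_t-\Lambda_{t-1}$ is an average of $K$ of them. If the program rejects, $\Lambda_t$ must fall from a constant to zero, so some residual is $\Omega(1/T)$.

The reduction does not know the true state. It therefore uses $K$ hash functions per step and includes one row for every possible hash value. The hash values must be much shorter than the state, or there would be $2^S$ rows. If the program accepts, the intended solution must have residual $o(1/T)$ on every row, including those with a wrong hash value. A random projection then reduces the number of variables to about $T^3K$.

The difficulty is the factor $K$. Every compressing hash function has a collision, so an average of $K$ equality tests has worst-case error at least $1/K$. This forces $K\ge T$ and gives only the exponent $1/4$.

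We get around this with negative weights. The state is encoded as a polynomial, and its hashes are its restrictions to hyperplanes. Such a restriction also determines the restrictions to all smaller subspaces. Weighting these by the Möbius function cancels most of the effect of collisions. We prove that the remaining error is roughly $K^{-k/4}$, for a constant $k$ as large as we like. Thus $K$ can be an arbitrarily small power of $T$.

## 2 Preliminaries

**Parallel model.** Algorithms are uniform randomized Boolean circuits of bounded fan-in with success probability at least $2/3$. Work means circuit size. The instances we construct have rational entries of $O(\log n)$ bits.

**Register programs.** Let $q$ be an odd prime. A *register program* has $N$ registers $s_1,\dots,s_N\in\mathbb F_q$ with given initial contents. Each instruction has the form

$$s_j\leftarrow s_j+\phi(s_i),\qquad i\ne j,$$

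where $\phi:\mathbb F_q\to\mathbb F_q$ is given by a table. The program *accepts* if $s_1\ne0$ at the end. The following form of Bennett's simulation is proved in Appendix C.

**Lemma 2.1.** *Fix $\eta>0$. A Boolean program with $S$ cells and $T$ instructions can be converted into a register program that accepts exactly when the output is $1$. It has $N=O(S\log T)$ registers and $T'$ instructions, where $T\le T'=O(ST^{1+\eta})$. Neither $N$ nor $T'$ depends on $q$. The conversion takes depth $(S\log(Tq))^{O(1)}$ and work $(STq)^{O(1)}$.*

**Subspaces.** Write $[i]=(q^i-1)/(q-1)$ and $\mu(j)=(-1)^jq^{\binom j2}$. A subspace of codimension $i$ lies in $[i]$ hyperplanes. For an $r$-dimensional space $W$ over $\mathbb F_q$, the $q$-binomial theorem states that

$$\sum_{U\subseteq W}q^{\binom{\dim U}{2}}x^{\dim U}=\prod_{i=0}^{r-1}(1+q^ix), \tag{2}$$

where $U$ ranges over linear subspaces. In particular, $\sum_{U\subseteq W}\mu(\dim U)=0$ when $r\ge1$.

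**Forms.** For a degree $D\ge1$, let $\mathcal P(U)$ be the space of homogeneous polynomials of degree $D$ on $U$, including zero. It has at most $q^{(D+1)^{\dim U-1}}$ elements. The notation $Q|_U=0$ means that the restriction is the zero polynomial.

**Random projections.** The next fact follows from [Ach03] by polarization.

**Fact 2.1.** *Let $G$ have $d$ columns and independent uniform $\pm1$ entries. For fixed vectors $u,v$ and $0<\eta\le1/2$, with probability at least $1-4e^{-\eta^2d/8}$,*

$$\left|\tfrac1d\,u^\top GG^\top v-u^\top v\right|\le\eta\|u\|_2\|v\|_2 .$$

## 3 $\ell_\infty$-Regression with Signed Fingerprints

Fix an integer $k\ge2$ and put $m=4k^3$. Implicit constants may depend on $k$. For $0\le j<m$, let $c_j=-\mu(j)/\mu(m)$. For an $m$-dimensional space $H$ and $Q\in\mathcal P(H)$, define

$$\Gamma(Q)=\sum_{U\subsetneq H}c_{\dim U}\,\mathbf 1[Q|_U=0].$$

By (2), $\Gamma(0)=1$. Our main lemma, proved in Appendix A, says that $\Gamma$ is tiny everywhere else.

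**Lemma 3.1 (Cancellation).** *Every nonzero $Q\in\mathcal P(H)$ satisfies*

$$|\Gamma(Q)|\le\delta:=(6D)^{m^3}q^{-k^4}.$$

We will use fewer than $q^m=q^{4k^3}$ hyperplanes per step. The gap between the exponents $4k^3$ and $k^4$ is what makes the following reduction tight.

**Theorem 3.1.** *Consider a register program with $N$ registers and $T$ instructions, and an integer $\alpha\ge1$. Put $D=m\lceil N^{1/m}\rceil$ and suppose that*

$$q^{k^4}\ge32\,\alpha T\,(6D)^{m^3}. \tag{3}$$

*In depth $(N\log q)^{O(1)}$ and work $q^{O(N^{1-1/m})}$, one can sample an instance $(A,b)$ with*

$$d=O(\alpha^2T^3q^m\log n),\qquad d\le n\le q^{O(N^{1-1/m})},\qquad\|b\|_\infty\le2,$$

*such that:*

1. *if the program accepts, then $\min_x\|Ax-b\|_\infty\le\frac1{8\alpha T}$ with probability at least $0.99$;*
2. *if the program rejects, then $\min_x\|Ax-b\|_\infty\ge\frac1{4T}$.*

### 3.1 Reduction

**Encoding.** Condition (3) implies $q\ge6D\ge192$. Let $V=\mathbb F_q^{m+1}$. Assign to the registers distinct points

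$$p_1,\dots,p_N\in\{1\}\times\{0,\dots,\lceil N^{1/m}\rceil-1\}^m .$$

Homogenizing the Lagrange polynomials of this grid gives $E_1,\dots,E_N\in\mathcal P(V)$ with $E_i(p_j)=\mathbf 1[i=j]$. Encode the register contents after $t$ instructions as $P_t=\sum_is_iE_i$. The reduction computes only $P_0$.

Suppose instruction $t$ is $s_j\leftarrow s_j+\phi(s_i)$. Put $z_t=p_i$. For a hyperplane $H\ni z_t$ of $V$ and $g\in\mathcal P(H)$, put

$$\tau_t(g)=g+\phi(g(z_t))\,E_j|_H.$$

Then $\tau_t(P_{t-1}|_H)=P_t|_H$. Since $i\ne j$, we also have $\tau_t(g)(z_t)=g(z_t)$. Finally, put $z_{T+1}=p_1$.

**Weights.** Let $K=[m]$, the number of hyperplanes of $V$ through a nonzero point. Let $\mathcal U$ be the set of subspaces of $V$ of dimension less than $m$. For $U\in\mathcal U$ of dimension $j$ and a nonzero $z\in V$, define

$$w_U=\frac{c_j\,[m-j]}{K},\qquad
\theta_{z,U}=\begin{cases}c_j&\text{if }z\notin U,\\[2pt] c_j\,\dfrac{[m-j]}{[m+1-j]}&\text{if }z\in U.\end{cases}$$

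**Variables.** There is a real variable $X_t(U,g)$ for each $1\le t\le T$, $U\in\mathcal U$ and $g\in\mathcal P(U)$. For $t=0$ we use the constants $X_0(U,g)=\mathbf 1[g=P_0|_U]$.

**Residuals.** For each $1\le t\le T$, each hyperplane $H\ni z_t$ and each $g\in\mathcal P(H)$, include the residual

$$\mathrm{res}_{t,H,g}=\sum_{U\subsetneq H}\theta_{z_t,U}\Big(X_t\big(U,\tau_t(g)|_U\big)-X_{t-1}\big(U,g|_U\big)\Big). \tag{4}$$

For each hyperplane $H\ni z_{T+1}$ and each $g\in\mathcal P(H)$ with $g(z_{T+1})=0$, include the residual

$$\mathrm{res}_{T+1,H,g}=-\sum_{U\subsetneq H}\theta_{z_{T+1},U}\,X_T\big(U,g|_U\big). \tag{5}$$

**Scaling and projection.** Let $\omega_U$ be the power of two with $|w_U|\le\omega_U^2<4|w_U|$. In the variables $y_t(U,g)=\omega_UX_t(U,g)$, write the vector of residuals as $\widehat Ay-b$. The final matrix is $A=\widehat AG$, where $G$ is a random sign matrix with $d$ columns.

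### 3.2 Analysis

The following lemma is proved in Appendix B.

**Lemma 3.2.** *Every row of $\widehat A$ has squared Euclidean norm at most $3K$, and $\|b\|_\infty\le2$. Moreover:*

1. *if the program accepts, some $y^*$ satisfies $\|y^*\|_2^2\le5T$ and $\|\widehat Ay^*-b\|_\infty\le2\delta$;*
2. *if the program rejects, every $y$ satisfies $\|\widehat Ay-b\|_\infty\ge\frac1{4T}$.*

**Proof of Theorem 3.1.** The number of rows of $\widehat A$ is $n_0\le(T+1)Kq^{(D+1)^{m-1}}$. Set

$$\eta=\frac1{64\,\alpha T\sqrt{TK}},\qquad d=\lceil8\eta^{-2}\ln(400n_0)\rceil .$$

If necessary, add zero residuals so that $n\ge d$.

If the program rejects, apply Lemma 3.2 to $y=Gx$. If it accepts, take $x=G^\top y^*/d$. By Fact 2.1 and a union bound over the rows, with probability at least $0.99$,

$$\|Ax-b\|_\infty\le2\delta+\eta\sqrt{15TK}\le\frac1{16\alpha T}+\frac1{16\alpha T}.$$

The bound on $2\delta$ is (3).

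The quantities $\alpha$, $T$, $K$ and $|\mathcal U|$ are all $q^{O(1)}$. Hence every matrix involved has dimensions $q^{O(N^{1-1/m})}$. Each entry of $\widehat A$ is computed from its indices and one instruction in time $(N\log q)^{O(1)}$. The entries of $b$ and $\widehat AG$ are sums of such quantities, with a common denominator of size $q^{O(1)}$. This gives the stated depth and work, and entries of $O(\log n)$ bits. ∎

**Proof of Theorem 1.2.** We may assume $\varepsilon<(1-2a)/3$. Put $u=\frac{3a}{1-2a}+\varepsilon$, and fix $k$ with $(4u+5)/k\le(1-2a)\varepsilon$.

Take a Boolean program with $T=S^p$. Throughout, $S$ is large in terms of $p$, and exponents written as $O(1)$ do not depend on $p$. Lemma 2.1 with $\eta=\varepsilon$ gives a register program with $N=O(pS\log S)$ registers and $T'$ instructions.

Set $\alpha=\lceil T'^{\,u}\rceil$. Choose a prime $q\in[q_0,2q_0]$, where

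$$q_0=\left\lceil(6D)^{m^3}(32\alpha T')^{1/k^4}\right\rceil,$$

by testing all candidates in parallel. Then (3) holds with $T'$ in place of $T$, and $q^m\le S^{O(1)}(\alpha T')^{4/k}$. For $p$ large enough, Theorem 3.1 gives

$$d\le S^{O(1)}\,T'^{\,3+2u+4(u+1)/k}\le T'^{\,\nu},\qquad\nu:=\frac3{1-2a}+(3-2a)\varepsilon .$$

Since $a(3-2a)<1$, we have $a\nu<u$. The approximation ratio $O(d^a)$ is therefore at most $\alpha$.

Run the assumed algorithm, and accept if its residual is below $1/(4T')$. This never accepts a rejecting program. It accepts an accepting program with probability at least $0.66$, which parallel repetition amplifies.

Since $\nu\big(\frac{1-2a}3-\varepsilon\big)\le1-2\varepsilon$, the total depth is at most

$$S^{O(1)}T'^{\,1-2\varepsilon}\le S^{O(1)}T^{1-\varepsilon}\le T^{1-\varepsilon/2}$$

for $p$ large enough. The work is $q^{O(N^{1-1/m})}\le2^{S^{1-1/(2m)}}$. This is a universal speedup with $c=\min\{\varepsilon/2,\,1/(2m)\}$. ∎

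**Remark 3.1.** In this proof $n$ is superpolynomial in $d$. Theorem 3.1 also produces instances with $n=d^{O(1)}$. To obtain them, fix $N$ and $\alpha$, let $q$ grow, and take $T=q^{k^4-1}$, so that $d\le T^{3+5/k}$.

For $k\ge1/\varepsilon$, a constant-factor algorithm with polynomial work and depth $d^{1/3-\varepsilon}n^{o(1)}$ would evaluate all such register programs in depth $T^{1-\varepsilon}$. Its work would be $q^{O(N^{1-1/m})}$. For large $N$, this is an arbitrarily small power of the number $q^N$ of states.

## 4 Quasi-Self-Concordant Optimization

We now show that one logistic regression of logarithmic radius halves an $\ell_\infty$ residual. Let $f(u)=\ln(1+e^u)$ and $L=\lceil\ln(17n)\rceil$.

Suppose $\|Ax-b\|_\infty\le M$. Put $\lambda=4L/M$, and round $\lambda(Ax-b)$ to the nearest integer vector $r$. Define

$$v(\Delta)=\lambda A\Delta+r,\qquad h(\Delta)=\sum_{i=1}^n\Big(f\big(v_i(\Delta)-5L\big)+f\big(-v_i(\Delta)-5L\big)\Big).$$

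This is an instance of (1) with $2n$ rows and $d$ variables.

**Lemma 4.1.** *This instance has $h(0)\le1$ and $R\le10L$. If $\min_{x'}\|Ax'-b\|_\infty\le M/4$ and $h(\Delta)\le\min h+e^{-5L}$, then $\|A(x+\Delta)-b\|_\infty\le M/2$.*

**Proof.** We use $f(u)\le e^u$ for all $u$, and $f(u)\ge e^u/2$ for $u\le0$.

Since $\|r\|_\infty\le4L$, we have $h(0)\le2ne^{-L}<\ln2$. Whenever $h(\Delta)<\ln2$, every argument of $f$ is negative, so $\|v(\Delta)\|_\infty\le5L$. Hence a minimizer exists and $R\le10L$.

Under the hypothesis, some $\Delta'$ has $\|v(\Delta')\|_\infty\le L+\frac12$. Therefore

$$h(\Delta)\le2ne^{1/2-4L}+e^{-5L}\le3ne^{1/2-4L}<\ln2 .$$

It follows that $\frac12e^{\|v(\Delta)\|_\infty-5L}\le3ne^{1/2-4L}$. Undoing the rounding gives

$$\lambda\|A(x+\Delta)-b\|_\infty\le L+1+\ln(6n)\le2L=\lambda M/2.\qquad∎$$

**Proof of Theorem 1.1.** Take the instance $(A,b)$ from the proof of Theorem 1.2 with $a=0$. It has $\alpha\ge2$. For large $n$, we have $10L\le11\ln(2n)$ and $(2n)^{-6}\le e^{-5L}$, so the assumed solver applies to the instances of Lemma 4.1.

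Start from $x=0$ and $M=2$. While $M\ge1/(4T')$, do the following:

1. Run $O(\log n)$ copies of the solver in parallel on the instance above.
2. If some output $\Delta$ has $\|A(x+\Delta)-b\|_\infty\le M/2$, replace $x$ by $x+\Delta$ and halve $M$. Otherwise reject.

Accept if the loop ends.

If the program rejects, no $x$ has residual below $1/(4T')$, so we reject. If it accepts, then with probability at least $0.99$ the optimum is at most $1/(16T')$. This is at most $M/4$ in every round, so by Lemma 4.1 all rounds succeed with high probability.

There are $O(\log n)$ rounds. The depth and work calculation in the proof of Theorem 1.2 therefore applies unchanged. ∎

## References

- [ABS21] D. Adil, B. Bullins, S. Sachdeva. Unifying width-reduced methods for quasi-self-concordant optimization. NeurIPS 2021.
- [Ach03] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.*, 2003.
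- [Bac10] F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.*, 2010.
- [BBBF18] D. Boneh, J. Bonneau, B. Bünz, B. Fisch. Verifiable delay functions. CRYPTO 2018.
- [Ben89] C. H. Bennett. Time/space trade-offs for reversible computation. *SIAM J. Comput.*, 1989.
- [BJLLS19] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS 2019.
- [CCLY19] M. B. Cohen, B. Cousins, Y. T. Lee, X. Yang. A near-optimal algorithm for approximating the John ellipsoid. COLT 2019.
- [CJJ+20] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. NeurIPS 2020.
- [CKMST11] P. Christiano, J. Kelner, A. Mądry, D. Spielman, S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. STOC 2011.
- [CMMP13] H. H. Chin, A. Mądry, G. Miller, R. Peng. Runtime guarantees for regression problems. ITCS 2013.
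- [Con94] A. Condon. A theory of strict P-completeness. *Comput. Complexity*, 1994.
- [CP18] B. Cohen, K. Pietrzak. Simple proofs of sequential work. EUROCRYPT 2018.
- [Csa76] L. Csanky. Fast parallel matrix inversion algorithms. *SIAM J. Comput.*, 1976.
- [DLR79] D. Dobkin, R. Lipton, S. Reiss. Linear programming is log-space hard for P. *Inf. Process. Lett.*, 1979.
- [ENV25] A. Ene, T. D. Nguyen, A. Vladu. Quasi-self-concordant optimization with Lewis weights. arXiv:2510.22088.
- [EV19] A. Ene, A. Vladu. Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. ICML 2019.
- [HS80] J. Heintz, C.-P. Schnorr. Testing polynomials which are easy to compute. STOC 1980.
- [JLS22] A. Jambulapati, Y. P. Liu, A. Sidford. Improved iteration complexities for overconstrained $p$-norm regression. STOC 2022.
- [KOS26] I. Karmarkar, L. O'Carroll, A. Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062.
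- [KRR14] Y. T. Kalai, R. Raz, R. Rothblum. How to delegate computations: the power of no-signaling proofs. STOC 2014.
- [KRR16] Y. T. Kalai, R. Raz, O. Regev. On the space complexity of linear programming with preprocessing. ITCS 2016.
- [Mul87] K. Mulmuley. A fast parallel algorithm to compute the rank of a matrix over an arbitrary field. *Combinatorica*, 1987.
- [Nem94] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
- [Ser91] M. Serna. Approximating linear programming is log-space complete for P. *Inf. Process. Lett.*, 1991.
- [SS24] A. Sherstov, A. Storozhenko. The communication complexity of approximating matrix rank. FOCS 2024.
- [Sta12] R. Stanley. *Enumerative Combinatorics*, Vol. 1, 2nd ed., 2012.
- [WF26] W. Wu, C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095.

## A The Cancellation Lemma

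For an $\mathbb F_q$-space $W$, let $\overline W$ be its extension to the algebraic closure $\overline{\mathbb F}_q$. The degree of an algebraic set is the sum of the degrees of its irreducible components. We use the following Bézout inequality [HS80, Proposition 2.3]: affine algebraic sets $Z_1,\dots,Z_s$ satisfy

$$\deg(Z_1\cap\dots\cap Z_s)\le\deg Z_1\cdot\big(\max_{i\ge2}\deg Z_i\big)^{\dim Z_1}.$$

Applying it first with $Z_1$ the whole space, and then with the hypersurfaces $x_i^q=x_i$, gives the following.

**Fact A.1.** *Let $\dim W\le m$, and let $Z\subseteq\overline W$ be a nonempty common zero set of polynomials of degree at most $D$. Then $Z$ has at most $D^m$ irreducible components, and $|Z\cap W|\le D^mq^{\dim Z}$.*

**Proof of Lemma 3.1.** For subspaces $B\subseteq W\subseteq H$ with $r=\dim W/B$, define

$$\chi(B,W)=\sum_{\substack{B\subseteq U\subseteq W\\ Q|_U=0}}\mu(\dim U/B),\qquad\psi(B,W)=q^{-\binom r2}|\chi(B,W)|.$$

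Since $Q\ne0$, we have $|\Gamma(Q)|=\psi(0,H)$. By (2), every pair satisfies $\psi\le\prod_{i\ge0}(1+q^{-i})\le5$.

Call $(B,W)$ *live* if $Q|_B=0$ and $Q|_W\ne0$. The pair $(0,H)$ is live. If a pair with $r\ge1$ is not live, then $\chi(B,W)=0$. Indeed, the sum is either empty or runs over all subspaces of $W/B$, in which case it vanishes by (2).

**Step 1: a recurrence.** Let $W'$ be a hyperplane of $W$ containing $B$. Then

$$\chi(B,W)=\chi(B,W')-\sum_{B'}\chi(B',W),$$

where $B'$ ranges over the $q^{r-1}$ subspaces with $B\subset B'\subseteq W$, $\dim B'/B=1$ and $B'\not\subseteq W'$.

This is a form of Weisner's identity [Sta12]. A subspace $U\subseteq W'$ contributes equally to both sides. A subspace $U\not\subseteq W'$ with $\dim U/B=j$ contains exactly $q^{j-1}$ of the spaces $B'$, and $\mu(j)=-q^{j-1}\mu(j-1)$.

After normalization,

$$\psi(B,W)\le q^{-(r-1)}\Big(\psi(B,W')+\sum_{B'}\psi(B',W)\Big). \tag{6}$$

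**Step 2: the choice of hyperplane.** For a live pair, define

$$Z=\{v\in\overline W:\ Q(v+u)=0\text{ for all }u\in\overline B\}.$$

This set is cut out by polynomials of degree at most $D$. It contains $\overline B$, is invariant under translation by $\overline B$, and is not all of $\overline W$.

For an irreducible component $Y$ of $Z$, put

$$L_Y=\{v\in W:\ Y+\overline{\mathbb F}_qv=Y\}.$$

This is a subspace of $W$. It is proper, since otherwise $Y=\overline W$. It contains $B$, because $Y+\overline B$ is irreducible and lies between $Y$ and $Z$, and so equals $Y$.

Let $L$ be the intersection of the spaces $L_Y$ over the components of maximum dimension. Put

$$\kappa=\dim W-\dim Z\ge1,\qquad\lambda=\dim W-\dim L\ge1.$$

For each live pair, we fix a hyperplane $W'\supseteq L$ and use it in (6).

Consider a live pair $(B',W)$ appearing in (6), with corresponding data $Z',L',\kappa',\lambda'$. We have $B'\subseteq Z'\subseteq Z$, so $\kappa'\ge\kappa$.

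Suppose $\kappa'=\kappa$. Then each maximum-dimensional component of $Z'$ is one of $Z$. So $L'$ is an intersection of some of the spaces $L_Y$ defining $L$, and $L'\supseteq L$. Moreover, $L'$ contains $B'$, while $L\subseteq W'$ does not. Hence

$$\kappa'=\kappa\quad\Longrightarrow\quad\lambda'<\lambda. \tag{7}$$

**Step 3: three kinds of moves.** View the live pairs on the right of (6) as moves from $(B,W)$, each of weight $q^{-(r-1)}$. We classify them as follows.

- The move to $(B,W')$ is a *restriction*.
- A move to $(B',W)$ is *rare* if $\kappa\ge k$, or if $\kappa'=\kappa$ and $\lambda'\ge k$.
- Every other move is *common*.

The common moves from a given pair have total weight at most $1$.

The rare moves from a given pair have total weight at most $2D^{m^2}q^{-k}$. To see this, we show that the corresponding spaces $B'$ together contain at most $D^{m^2}q^{\dim W-k}$ points.

If $\kappa\ge k$, they all lie in $Z\cap W$, and Fact A.1 applies. Otherwise, each $B'$ lies in its space $L'$, which has codimension at least $k$. Each $L'$ is an intersection of at most $m$ of the at most $D^m$ spaces $L_Y$, so there are at most $D^{m^2}$ possibilities for it.

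The sets $B'\setminus B$ are disjoint, and each has at least $q^{\dim B+1}/2$ points. There are therefore at most $2D^{m^2}q^{r-1-k}$ rare moves, as claimed.

Finally, a sequence of consecutive moves with no restriction contains at most $k^2$ common moves. Along such a sequence $\kappa$ never decreases, and a common move starts from a value $\kappa<k$. For each such value, at most one move increases $\kappa$. By (7), at most $k-1$ moves preserve it and end with $\lambda'<k$.

**Step 4: unrolling.** Apply (6) to depth $m/2=2k^3$, starting from $(0,H)$. Discard pairs that are not live, and bound $\psi$ by $5$ at the end.

Every move has $r-1\ge2k^3$, so a restriction has weight at most $q^{-2k^3}$.

Fix a sequence of move types that occurs, with $s$ restrictions and $u$ rare moves. It has at most $(s+1)k^2$ common moves, so

$$u\ge2k^3-s-(s+1)k^2.$$

The paths with this type sequence have total weight at most $(2D^{m^2})^{u}\,q^{-2k^3s-ku}$. The exponent satisfies

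$$2k^3s+ku\ \ge\ 2k^4-k^3+s(k^3-k)\ \ge\ k^4 .$$

There are at most $3^{m/2}$ type sequences. Therefore

$$\psi(0,H)\le5\,\big(6D^{m^2}\big)^{m/2}q^{-k^4}\le(6D)^{m^3}q^{-k^4}.\qquad∎$$

## B Analysis of the Reduction

### B.1 The weights

**Lemma B.1.** *For every nonzero $z\in V$ and every function $F:\mathcal U\to\mathbb R$,*

$$\frac1K\sum_{H\ni z}\ \sum_{U\subsetneq H}\theta_{z,U}F(U)=\sum_{U\in\mathcal U}w_UF(U), \tag{8}$$

*where $H$ ranges over hyperplanes. Moreover, for every hyperplane $H$,*

$$\sum_{U\subsetneq H}|c_{\dim U}|\le1.1,\qquad\sum_{U\in\mathcal U}|w_U|\le1.1,\qquad\sum_{U\in\mathcal U}w_U\ge\tfrac12 .$$

**Proof.** Let $\dim U=j$. The number of hyperplanes containing both $U$ and $z$ is $[m-j]$ if $z\notin U$, and $[m+1-j]$ if $z\in U$. This gives (8).

By (2) and $q\ge192$,

$$\sum_{U\subsetneq H}|c_{\dim U}|=2\prod_{i=1}^{m-1}(1+q^{-i})-1\le2e^{1/(q-1)}-1\le1.1 .$$

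Let $n_j$ be the number of $j$-dimensional subspaces of $H$. By double counting, $V$ has $n_j[m+1]/[m+1-j]$ such subspaces. Hence

$$\sum_{\dim U=j}|w_U|=n_j|c_j|\cdot\frac{[m+1]}{[m]}\cdot\frac{[m-j]}{[m+1-j]} .$$

The ratio $[i+1]/[i]=q+1/[i]$ decreases with $i$ and lies in $(q,q+1]$. So the product of the two fractions lies between $q/(q+1)$ and $1$. This proves the second bound.

For $j=m-1$ the weights are positive, and $n_jc_j=[m]q^{1-m}\ge1$. These weights therefore sum to at least $0.95$. The remaining weights have total absolute value at most $0.15$, which proves the third bound. ∎

### B.2 Proof of Lemma 3.2

**Norms.** For $\dim U=j$, we have $|\theta_{z,U}|\le|c_j|$ and $\omega_U^2\ge|w_U|\ge|c_j|/K$. Each $U\subsetneq H$ contributes at most two variables to a residual. A row of $\widehat A$ therefore has squared norm at most

$$2\sum_{U\subsetneq H}\frac{\theta_{z,U}^2}{\omega_U^2}\le2K\sum_{U\subsetneq H}|c_{\dim U}|\le3K .$$

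Constant terms come only from $X_0$, so $\|b\|_\infty\le1.1$.

**Accepting programs.** Set $X_t(U,g)=\mathbf 1[g=P_t|_U]$, and let $y^*$ be the scaled vector. Then $\|y^*\|_2^2=T\sum_U\omega_U^2\le5T$.

Consider a residual (4). Put

$$Q=g-P_{t-1}|_H,\qquad Q'=\tau_t(g)-P_t|_H .$$

Then $Q'(z_t)=Q(z_t)$, and the residual equals

$$\sum_{U\subsetneq H}\theta_{z_t,U}\big(\mathbf 1[Q'|_U=0]-\mathbf 1[Q|_U=0]\big).$$

If $Q(z_t)=0$, then $\tau_t$ adds the same form to $g$ and to $P_{t-1}|_H$. So $Q'=Q$, and the residual is zero.

If $Q(z_t)\ne0$, then both forms are nonzero, and neither vanishes on a subspace containing $z_t$. On all other subspaces, $\theta_{z_t,U}=c_{\dim U}$. The residual is therefore $\Gamma(Q')-\Gamma(Q)$, which has absolute value at most $2\delta$ by Lemma 3.1.

In a residual (5), the form $Q=g-P_T|_H$ is nonzero at $z_{T+1}$, because the program accepts. By the same reasoning, this residual equals $-\Gamma(Q)$ and has absolute value at most $\delta$.

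**Rejecting programs.** Let $X$ be arbitrary. Define

$$\Lambda_t=\sum_{U\in\mathcal U}w_U\,X_t(U,P_t|_U)\quad(0\le t\le T),\qquad\Lambda_{T+1}=0 .$$

By Lemma B.1, $\Lambda_0\ge1/2$. Since $P_T(z_{T+1})=0$, the residuals (5) with $g=P_T|_H$ are present. Identity (8) now gives, for every $1\le t\le T+1$,

$$\Lambda_t-\Lambda_{t-1}=\frac1K\sum_{H\ni z_t}\mathrm{res}_{t,\,H,\,P_{t-1}|_H}.$$

Each right-hand side is an average of residuals, and the left-hand sides sum to $-\Lambda_0$. So some residual has absolute value at least $\frac1{2(T+1)}\ge\frac1{4T}$. ∎

## C Reversible Simulation

**Proof of Lemma 2.1.** Group the registers into blocks of $S$, and keep one scratch register, initially zero.

Suppose one block holds the Boolean state at time $t$. We write the state at time $t+1$ into a zero block as follows.

1. Copy the unchanged cells by addition.
2. Add the two inputs of the NAND to the scratch register, obtaining a value $u\in\{0,1,2\}$.
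3. Add $1-u(u-1)/2$ to the target cell.
4. Subtract the two inputs from the scratch register.

Call this a level-$0$ advance. It uses $O(S)$ instructions. Any sequence of instructions can be undone by running it backwards with each $\phi$ negated.

Fix an integer $J\ge2$ with $\log_2J\ge1/\eta$. A level-$i$ advance writes the state at time $t+J^i$ into a zero block and leaves all other blocks unchanged. It performs $J$ advances of level $i-1$, passing through $J-1$ auxiliary blocks reserved for level $i$. It then undoes the first $J-1$ of them in reverse order.

Take $i=\lceil\log_JT\rceil$, padding the Boolean program with idle steps. This uses $O(\log T)$ blocks and $(2J-1)^i=O(T^{1+\eta})$ level-$0$ advances. Name the output cell of the final block $s_1$.

The base-$(2J-1)$ digits of the index of a level-$0$ advance determine its blocks, its direction and its Boolean instruction. Hence all instructions and their tables can be generated in parallel. ∎

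## D The Matching Upper Bound

**Proof of Theorem 1.3.** We combine the multiplicative update of [CKMST11] with the additive update of [ENV25].

Let $a_i$ be the rows of $A$. With $\log^{O(1)}n$ solves, one can compute with high probability Lewis weight overestimates [CCLY19, JLS22]. These are weights $w$ with $\|w\|_1\le2d$ and

$$a_i^\top(A^\top\mathrm{diag}(w)A)^{+}a_i\le1\quad\text{for all }i.$$

Least squares determines the optimum $\mathrm{OPT}$ within a factor $\sqrt n$, and solves the problem if $\mathrm{OPT}=0$. We try $O(\log n)$ guesses $M$ and cut each run off at the iteration bound below. So we may assume $\mathrm{OPT}\le M\le2\,\mathrm{OPT}$.

Put $\beta=\alpha/(2\log_2(8nd))$. If $\beta<4$, then $\alpha=O(\log n)$. In that case the $2$-approximation with $d^{1/3}\log^{O(1)}n$ solves from [ENV25, Theorem 1.2] suffices. Otherwise, put

$$J=\lceil(d/\beta^2)^{1/3}\rceil,\qquad\rho=\beta J.$$

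Start from $r=w+1/n$. In each iteration, let $x$ attain $\mathcal E(r)=\min_x\sum_ir_i(Ax-b)_i^2$, and let $y=Ax-b$.

- *Wide step.* If some $|y_i|>\rho M$, increase $r_i$ by $1$ for one such $i$.
- *Narrow step.* Otherwise, record $x$ and multiply every $r_i$ by $1+|y_i|/(\rho M)$.

After $J$ narrow steps, return the average of the recorded points.

**Runtime.** We always have $\mathcal E(r)\le M^2\|r\|_1$. By Cauchy–Schwarz, $\sum_ir_i|y_i|\le M\|r\|_1$, so a narrow step multiplies $\|r\|_1$ by at most $1+1/\rho$. Since $J\le\rho/4$, after $J'$ wide steps we have $\|r\|_1\le2(3d+J')$.

The energy $\mathcal E$ never decreases. By the Sherman–Morrison formula and $r\ge w$, a wide step increases it by

$$\frac{y_i^2}{1+a_i^\top(A^\top\mathrm{diag}(r)A)^{+}a_i}\ge\frac{\rho^2M^2}2 .$$

Thus $J'\rho^2/2\le2(3d+J')$. As $\rho\ge4$, this gives $J'\le16d/\rho^2\le\min\{16J,d\}$. There are at most $17J$ iterations, and $\|r\|_1\le8d$ throughout.

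**Correctness.** We have $1+t\ge2^t$ on $[0,1]$, and each $r_i$ starts at $1/n$ or more. So the values $|y_i|$ over the narrow steps sum to at most $\rho M\log_2(8nd)$. The returned point therefore has residual at most $\beta M\log_2(8nd)\le\alpha\cdot\mathrm{OPT}$. ∎

## E Linear Classification

**Proof of Theorem 1.4.** Assume $\varepsilon<2/3$ and fix $k\ge4/\varepsilon$. Take a Boolean program with $T=S^p$, and apply Lemma 2.1 with $\eta=\varepsilon/2$. Choose $q$ as in the proof of Theorem 1.2, with $\alpha=1$.

Let $\widehat a_i$ be the rows of $\widehat A$, and put $\rho=\lceil\sqrt{T'}\rceil$. Consider the vectors

$$v_{i,\pm}=\Big(\pm\widehat a_i,\ \frac1\rho\Big(\frac1{4T'}\mp b_i\Big)\Big).$$

By Lemma 3.2, they have norm $O(\sqrt K)$. They satisfy

$$\langle v_{i,\pm},(y,\rho y_0)\rangle=\pm(\widehat a_i^\top y-b_iy_0)+\frac{y_0}{4T'} .$$

If the program accepts, the vector $(y^*,\rho)$ has norm $O(\sqrt{T'})$, and all its inner products are at least $1/(8T')$. After rescaling, the margin is at least a known value $\gamma=\Omega(T'^{-3/2}K^{-1/2})$.

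If the program rejects, no vector makes all inner products positive. Such a vector would have $y_0>0$ and $\|\widehat A(y/y_0)-b\|_\infty<1/(4T')$, contrary to Lemma 3.2.

We can therefore evaluate the program by running the assumed algorithm with parameter $\gamma$ and checking its output. Since $K\le S^{O(1)}T'^{\,4/k}$, the depth is at most

$$S^{O(1)}\,T'^{\,(3/2+2/k)(2/3-\varepsilon)}\le S^{O(1)}\,T^{1-2\varepsilon/3}\le T^{1-\varepsilon/2}$$

for $p$ large enough. The work is $q^{O(N^{1-1/m})}\le2^{S^{1-1/(2m)}}$ for large $S$. This is a universal speedup. ∎
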